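# An Area Law for Similarity Sketches and the Exact Optimality of Margin-constrained Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Hastie and Church showed that $k$ normal random projections, together with the marginal norms, estimate a cosine $\rho$ with asymptotic variance $\frac1k\frac{(1-\rho^2)^2}{1+\rho^2}$. We ask which variance curves are possible when a high-dimensional vector is stored in $b$ bits by an arbitrary method and later compared with an uncompressed query. We prove that, asymptotically, every such sketch obeys an *area law*:

$$\int_0^1\frac{2\rho(1-\rho^2)}{(1+\rho^2)^2}\,\frac{d\rho}{\mathrm{MSE}(\rho)}\;\le\; b\ln 2 .$$

Margin-constrained random projections with an optimal vector quantizer meet the law with equality at every fixed number of bits per projection. No sketch of the same size can improve on them at some similarities without losing at others.

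We also find all cases of equality. After a change of variables, they are exactly the *operator monotone* functions. The cost of every other curve is determined within a factor of two. As an application, the minimax mean squared error for Euclidean distances in the unit ball is $(\pi/8+o(1))/(b\ln 2)$.

**Keywords:** Random Projections, Marginal Information, Quantization, Lower Bounds, Operator Monotone Functions

## 1. Introduction

Random projections replace vectors $u_i\in\mathbb R^D$ by $v_i=\frac1{\sqrt k}\mathbf R^{\mathrm T}u_i$, where $\mathbf R\in\mathbb R^{D\times k}$ has i.i.d. $N(0,1)$ entries. If the margins $\|u_i\|$ are known, we may normalize the vectors, and only the cosine $\rho=u_1^{\mathrm T}u_2$ remains to be estimated. Li, Hastie and Church (2006) showed that maximum likelihood then lowers the asymptotic variance from $(1+\rho^2)/k$ to

$$\frac1k\,\frac{(1-\rho^2)^2}{1+\rho^2}. \tag{1}$$

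The gain is zero at $\rho=0$ and unbounded as $\rho\to1$. It is therefore invisible in the worst case, and it appears only when whole variance curves are compared. Such a comparison is the relevant one, because a sketch is stored before its similarity to the query is known. This paper studies how good the whole curve can be.

### 1.1 The Problem

A *$b$-bit sketch* consists of a random seed $\omega$, an encoder $e(\omega,u_1)\in\{0,1\}^b$, and an estimator $\hat\rho(\omega,e,u_2)\in[-1,1]$. The inputs $u_1,u_2\in\mathbb R^D$ are unit vectors, and both maps are arbitrary measurable functions. Put

$$\mathrm{MSE}(\rho)=\sup_{u_1^{\mathrm T}u_2=\rho}\mathrm E(\hat\rho-\rho)^2 .$$

The query $u_2$ is uncompressed, as is common in similarity search. Our lower bounds remain valid if it is compressed too.

A *curve* is a continuous function $V:(0,1)\to(0,\infty)$. Consider sketches of sizes $b_k$ in dimensions $D_k$, where $k$ runs through an unbounded set of positive integers and $D_k/k\to\infty$. They *attain* $V$ if

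$$k\,\mathrm{MSE}_k(\rho)\le V(\rho)+o(1)\quad\text{uniformly on compact subsets of }(0,1).$$

The *cost* $B(V)$ is the infimum of $\liminf_k (b_k\ln2)/k$ over all sequences that attain $V$. For a general sketch, $k$ only sets the accuracy.

### 1.2 Paper Organization

Section 2 reviews earlier work, and Section 3 states our four theorems. Section 4 develops the area law, and Section 5 treats margin-constrained projections. Section 6 gives a general construction and describes the equality cases. The proofs follow the references.

## 2. Some Known Results

### 2.1 Estimators

Sign random projections estimate the angle $\theta=\cos^{-1}\rho$ with variance $\theta(\pi-\theta)/b$ (Goemans and Williamson, 1995; Charikar, 2002). Variance curves are also known for multi-bit quantizers (Li et al., 2016) and for signs compared with an unquantized query (Li, 2019). Gao and Long (2024) use a ratio estimator that serves as our first step below. Tepper et al. (2026) give an exact reconstruction error for project-then-quantize encoders. Each of these analyses concerns a specified family of sketches.

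Estimation from compressed data goes back to Zhang and Berger (1988). Han and Amari (1995) improved it by sending empirical statistics along with the quantized data. We use that idea as well.

### 2.2 Lower Bounds

Optimal sketch sizes are known up to constant factors (Jayram and Woodruff, 2013; Alon and Klartag, 2017). For random linear maps, the sharp constant in the dimension is known (Burr et al., 2018).

The closest work concerns estimating a correlation from i.i.d. pairs with $b$ bits of communication. Hadar and Shayevitz (2019) obtain variance $(1-\rho^2+o(1))/(2b\ln2)$. Hadar et al. (2019) prove the local lower bound $(1-|\rho|)^2/(2b\ln2)$, which matches at $\rho=0$. They also obtain $(1-\rho^2)^2/(2b\ln2)$ with a message tuned to one approximately known $\rho$, and note that it may perform poorly elsewhere. To our knowledge, the exact trade-off between different similarities was not known.

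### 2.3 Tools

**The I-MMSE identity** (Guo et al., 2005). Let $\mathrm E\|X\|^2<\infty$, let $W$ be an independent standard Brownian motion, and put $Y_r=X+W_r$. In nats,

$$I(X;Y_a)=\frac12\int_a^\infty \mathrm E\|X-\mathrm E(X\mid Y_r)\|^2\,\frac{dr}{r^2}. \tag{2}$$

**Sphere covering** (Wyner, 1967). For fixed $R>0$, there is a set of $2^{kR+o(k)}$ unit vectors in $\mathbb R^k$ such that every unit vector has inner product at least $\sqrt{1-4^{-R}}$ with one of them.

**Loewner's theorem** (Löwner, 1934; Bhatia, 1997, Chapter V). A function $g$ on an open interval $I$ is *operator monotone* if $\mathbf S\preceq\mathbf T$ implies $g(\mathbf S)\preceq g(\mathbf T)$ for Hermitian matrices of every size with spectra in $I$. Each of the following is equivalent to this property:

- $g$ is $C^1$, and the kernel $\frac{g(r)-g(s)}{r-s}$, with $g'$ on the diagonal, is positive semidefinite.
- $g$ extends analytically to $(\mathbb C\setminus\mathbb R)\cup I$, with $\operatorname{Im}g\ge0$ on the upper half-plane.

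The standard integral representation on $(0,\infty)$, after the substitution $z\mapsto z/(1-z)$, gives every nonnegative operator monotone function on $(0,1)$ the form

$$F(z)=\beta+\int_{(-\infty,1]}\frac{z}{1-\lambda z}\,d\kappa(\lambda). \tag{3}$$

Here $\beta\ge0$, and $\kappa$ is a positive measure that is finite on bounded sets.

## 3. Summary of Our Contributions

Throughout, we use the notation

$$z=\frac{2\rho^2}{1+\rho^2},\qquad F_V(z)=\frac{1-\rho^2}{V(\rho)},\qquad \bar F_V(z)=\sup_{0<x\le z}F_V(x).$$

Thus $F_V$ is the reciprocal variance on the scale of angles. The *area* of $V$ is

$$A(V)=\frac12\int_0^1F_V(z)\,dz=\int_0^1\frac{2\rho(1-\rho^2)}{(1+\rho^2)^2}\,\frac{d\rho}{V(\rho)} .$$

### 3.1 The Area Law

**Theorem 1** *For every curve $V$,*

$$A(V)\;\le\;\frac12\int_0^1\bar F_V(z)\,dz\;\le\;B(V)\;\le\;\int_0^1\frac{\bar F_V(z)}{(2-z)^2}\,dz .$$

The two bounds adjacent to $B(V)$ differ by at most a factor of two.

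### 3.2 Exact Optimality at Every Rate

**Theorem 2** *For every $R>0$, the curve*

$$V_R(\rho)=\frac{(1-\rho^2)^2}{1+\rho^2}+\frac{1-\rho^2}{4^R-1}$$

*has $B(V_R)=A(V_R)=R\ln2$. It is attained by $k$ normal random projections stored in $kR+o(k)$ bits, with the estimator (7) below. Every other curve $V\le V_R$ has $B(V)>R\ln2$.*

The first term is the variance (1), and the second is the exact price of finite storage. No high-resolution limit is involved: $R$ may be one bit, or less.

### 3.3 All Cases of Equality

**Theorem 3** *Let $A(V)<\infty$. Then $B(V)=A(V)$ if and only if $F_V$ is operator monotone on $(0,1)$.*

### 3.4 The Minimax Error for Distances

Now let the encoder and estimator accept any points of the unit ball in $\mathbb R^D$, and let the output $\hat\ell$ estimate their distance. Define

$$\mathcal E(b,D)=\inf_{b\text{-bit sketches}}\ \sup_{\|u_1\|,\|u_2\|\le1}\mathrm E\big(\hat\ell-\|u_1-u_2\|\big)^2 .$$

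**Theorem 4** *As $b\to\infty$ and $D/b\to\infty$,*

$$\mathcal E(b,D)=\frac{\pi/8+o(1)}{b\ln2}.$$

**Remark** Through the delta method, the results of Section 2.2 correspond to the lower and upper constants $1/4$ and $1/2$. A sketch tuned to a single $\rho$ achieves the constant $(1-\rho^2)(1+\rho)/4$ there, which is at most $8/27<\pi/8$. Hence no argument at a single similarity can prove Theorem 4.

## 4. The Area Law

We test a sketch on a query that diffuses away from the stored vector. Let $X\sim N(0,\mathbf I_D)$, a standard Brownian motion $W$, and the seed $\omega$ be independent. Put

$$Y_t=X+W_t,\qquad M=\big(\omega,\,e(\omega,X/\|X\|)\big).$$

Time $t$ corresponds to correlation $\rho=(1+t)^{-1/2}$. Let $h(M,y)$ be the output on the query $y/\|y\|$. In this section the output may be any bounded real number. Define

$$m(\rho)=\mathrm E\,h(M,Y_t),\qquad \Sigma(\rho)=\mathrm E\,\mathrm{Var}\big(h(M,Y_t)\mid X,M\big).$$

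### 4.1 How the Bits Are Spent

For $r>0$, let

$$S_r=\mathrm E\big(X-W_r/r\mid M,Y_r\big),\qquad J(r)=\mathrm E\|S_r\|^2 .$$

The next two lemmas are proved in Appendix A. The first is a standard consequence of (2).

**Lemma 5** *The function $J$ is nonincreasing, and $\frac12\int_0^\infty J(r)(1+r)^{-2}\,dr\le b\ln2$.*

### 4.2 A Midpoint Inequality

Fix $t$. For $0<s<t$, define

$$N_s=\mathrm E\Big(h(M,Y_t)\,\frac{W_t-W_s}{t-s}\ \Big|\ X,M,W_s\Big).$$

By independence of increments, $N_s$ is a function of $(M,Y_s)$.

**Lemma 6** *(a) For all $0<s<t$, we have $\mathrm E(N_s^{\mathrm T}S_s)=\rho\,m'(\rho)$.*

*(b) There is an orthogonal decomposition $N_s=p+\mathbf QW_s+Z_s$, where the vector $p$ and the matrix $\mathbf Q$ are functions of $(X,M)$ that do not depend on $s$. For numbers $c_j\ge0$, also independent of $s$,*

$$\Sigma(\rho)=\sum_{j\ge1}c_jt^j,\qquad \mathrm E\|p\|^2=c_1,\qquad \mathrm E\|\mathbf Q\|_F^2=2c_2,\qquad \mathrm E\|Z_s\|^2=\sum_{j\ge3}jc_js^{j-1}.$$

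The key choice is $s=t/2$. The number $j2^{1-j}$ equals $1$ for both $j=1$ and $j=2$, and is at most $3/4$ afterwards. Hence

$$t\,\mathrm E\|N_{t/2}\|^2=\sum_{j\ge1}j2^{1-j}c_jt^j\le\Sigma(\rho)-\frac14\sum_{j\ge3}c_jt^j. \tag{4}$$

Since $t\rho^2=1-\rho^2$, part (a) and the Cauchy–Schwarz inequality give

$$(1-\rho^2)\,m'(\rho)^2\le\Sigma(\rho)\,J(t/2). \tag{5}$$

Moreover, $1/(1+t/2)=z$, so Lemma 5 reads

$$\frac12\int_0^1J(t/2)\,dz\le b\ln2. \tag{6}$$

Inequalities (5) and (6) hold for every $b$ and $D$. They are the finite-sample form of the area law.

**Remark** Bounding the precision of a time estimate by dissipated entropy is the theme of thermodynamic uncertainty relations. Nishiyama and Hasegawa (2025), for example, use the total entropy produced up to time $t$. Inequality (5) uses the dissipation at the single time $t/2$, so different similarities draw on disjoint parts of the budget.

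### 4.3 The Asymptotic Bound

The following lemma, proved in Appendix B, allows biased estimators and general functions of the cosine.

**Lemma 7** *Let $\psi$ be continuous on $[-1,1]$ and $C^1$ on $(0,1)$, with $\psi'\ne0$ there. Consider sketches with uniformly bounded outputs, $b_k=O(k)$ and $D_k/k\to\infty$. Suppose they estimate $\psi(\rho)$ with mean squared error at most $(\psi'(\rho)^2V(\rho)+o(1))/k$, uniformly on compact subsets of $(0,1)$. Then*

$$\liminf_k\frac{J_k(1/z-1)}k\ge\bar F_V(z)\quad(0<z<1),\qquad \liminf_k\frac{b_k\ln2}k\ge\frac12\int_0^1\bar F_V .$$

## 5. Margin-constrained Projections at a Finite Rate

### 5.1 A Closed-form Estimator

The encoder quantizes $v_1$ to a unit codeword $q\in\mathbb R^k$. It also stores $q^{\mathrm T}v_1$ and $\|v_1\|^2$, each rounded to the nearest point of $\{1/k,2/k,\dots,2\}$. These two numbers take $O(\log k)$ bits. The estimator computes $v_2$ and then

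$$\tilde\rho=\frac{q^{\mathrm T}v_2}{q^{\mathrm T}v_1},\qquad \hat\rho=\tilde\rho-\frac{\tilde\rho}{1+\tilde\rho^2}\Big(\|v_2\|^2-1-\tilde\rho^2\big(\|v_1\|^2-1\big)\Big). \tag{7}$$

It clips $\hat\rho$ to $[-1,1]$. The first step is the ratio estimator of Gao and Long (2024). The correction compares the projected norms with the known margins, which is the idea behind (1).

**Lemma 8** *Let $0<\lambda<1$, and suppose that $\Pr(q^{\mathrm T}v_1<\sqrt\lambda-\eta)=o(1/k)$ for every $\eta>0$. Then, uniformly in $\rho\in[-1,1]$ and in $D$,*

$$k\,\mathrm{MSE}(\rho)\le(1-\rho^2)\Big(\frac1\lambda-z\Big)+o(1).$$

*This curve has $F_V(z)=\lambda/(1-\lambda z)$ and area $\frac12\ln\frac1{1-\lambda}$.*

Appendix C proves the lemma and Theorem 2.

**Remark** The area in Lemma 8 is Shannon's rate-distortion function for a standard normal source at distortion $1-\lambda$. Whatever quantizer is used, the only bits that (7) can waste asymptotically are those by which the quantizer misses Shannon's bound.

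### 5.2 A Numerical Example

Table 1 lists $A(V)/\ln2$, a lower bound on the bits per projection that any sketch needs to reproduce the curve. The uncorrected estimator $\tilde\rho$ has $V=(1-\rho^2)/\lambda$. Its area stays bounded however many bits are spent, so the margins are essential to Theorem 2.

**Table 1:** Areas in bits per projection.

| Quantizer | Bits spent | $1-\lambda$ | Area for $\tilde\rho$ | Area for $\hat\rho$ |
|---|---|---|---|---|
| Signs | 1 | $1-2/\pi$ | 0.46 | 0.73 |
| Lloyd–Max | 2 | 0.1175 | 0.64 | 1.54 |
| Lloyd–Max | 4 | 0.0095 | 0.71 | 3.36 |
| Sphere covering | $R$ | $4^{-R}$ | below 0.73 | $R$ |

## 6. General Curves

### 6.1 Selected Projections

For the other upper bounds, the seed lists many independent projections. The encoder stores the index of one on which $u_1$ takes a prescribed unusual value or norm.

Selecting a single direction is due to Hadar and Shayevitz (2019), and shortening its index is due to Hadar et al. (2019). Layering descriptions for side information of unknown quality follows Heegard and Berger (1985). We add the selection of whole matrices by the projected norm, which realizes the integrand in (3). Appendix D proves the following.

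**Lemma 9** *Consider a finite sum*

$$G(\rho)=\beta_0+\sum_i\alpha_i\frac{\lambda_i^2z}{1-\lambda_iz}+\sum_l\beta_l\mathbf 1\{|\rho|\ge\rho_l\},$$

*with positive coefficients, $\lambda_i\in(-\infty,1)\setminus\{0\}$ and $\rho_l\in(0,1)$. Put*

$$C(G)=\frac{\beta_0}2+\sum_i\frac{\alpha_i}2\big(-\lambda_i-\ln(1-\lambda_i)\big)+\sum_l\frac{\beta_l}2(1-\rho_l^2).$$

*Let $\eta>0$ and $\varphi\in C^1[0,\pi]$, with $|\varphi'|\le1$. For all large $k$ and all $D$, there is a sketch with $b\ln2\le(C(G)+\eta)k$ and an angle estimate $\hat\theta$ such that*

$$k\,\mathrm E\big(\varphi(\hat\theta)-\varphi(\theta)\big)^2\le\frac{\varphi'(\theta)^2}{G(\cos\theta)}+\eta$$

*for every pair of unit vectors, at every angle $\theta\in[0,\pi]$.*

When there are no indicator terms, direct integration gives $C(G)=\frac12\int_0^1G\,dz$.

### 6.2 Why Operator Monotonicity Is Necessary

If a sketch meets the area law, then (4) forces its error to be asymptotically quadratic in the noise. Each similarity thus has a matrix $\mathbf Q$ from Lemma 6. Equality in the Cauchy–Schwarz step determines the inner products between these matrices, which turn out to be divided differences of the reciprocal variance. A Gram matrix is positive semidefinite, and this is Loewner's criterion. Appendix E gives the proof.

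## 7. Conclusion

The size of a sketch bounds a weighted area under its reciprocal variance curve. Margin-constrained random projections use all of that area at every rate. The curves that do so are exactly the operator monotone ones, and one of them gives the minimax constant $\pi/8$ for distances.

The results are asymptotic, and the lower bounds require the dimension to be much larger than the sketch. The exactly optimal encoders take exponential time, although (7) applies to any quantizer. We leave open the exact cost of general curves, and the exact trade-off when both vectors are compressed.

## Appendix A. Proofs of Lemmas 5 and 6

Write $\Xi_r=X-W_r/r$.

**Proof of Lemma 5** Since $\mathrm E(X\mid Y_r)=Y_r/(1+r)$, we have $\Xi_r=\frac{1+r}r\big(X-\mathrm E(X\mid Y_r)\big)$. By Pythagoras,

$$\frac{J(r)}{(1+r)^2}=\frac1{r^2}\Big(\mathrm E\|X-\mathrm E(X\mid Y_r)\|^2-\mathrm E\|X-\mathrm E(X\mid M,Y_r)\|^2\Big).$$

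Apply (2) once unconditionally and once conditionally on $M$. This gives

$$\frac12\int_a^\infty\frac{J(r)\,dr}{(1+r)^2}=I(X;Y_a)-I(X;Y_a\mid M)=I(M;Y_a)=I(e;Y_a\mid\omega)\le b\ln2 .$$

We used the Markov chain $M-X-Y_a$ and the independence of $\omega$ and $Y_a$. Now let $a\downarrow0$.

For $s<r$, independence of increments gives $\mathrm E(\Xi_s\mid M,Y_s,Y_r)=S_s$. The Brownian bridge formula gives $\mathrm E(\Xi_s\mid X,M,W_r)=\Xi_r$. Conditioning both identities on $(M,Y_r)$ yields $S_r=\mathrm E(S_s\mid M,Y_r)$. Hence $J(r)\le J(s)$. ∎

**Proof of Lemma 6** (a) Because $N_s$ is a function of $(M,Y_s)$,

$$\mathrm E(N_s^{\mathrm T}S_s)=\mathrm E(N_s^{\mathrm T}\Xi_s)=\mathrm E\left(h(M,Y_t)\Big(\frac{W_t-W_s}{t-s}\Big)^{\mathrm T}\Big(X-\frac{W_s}s\Big)\right).$$

Write $W_s=\frac stW_t+\xi$, where $\xi\sim N(0,\frac{s(t-s)}t\mathbf I_D)$ is independent of $(X,M,W_t)$. Averaging over $\xi$ gives

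$$\mathrm E(N_s^{\mathrm T}S_s)=\mathrm E\big(h(M,Y_t)\,U\big),\qquad U=\frac{X^{\mathrm T}W_t}t-\frac{\|W_t\|^2}{t^2}+\frac Dt .$$

On the other hand, $h(M,Y_t)=h(M,\rho Y_t)$. Given $(X,M)$, the vector $\rho Y_t$ is $N(\rho X,(1-\rho^2)\mathbf I_D)$. The derivative in $\rho$ of its log density at $y$ is

$$\frac{D\rho}{1-\rho^2}+\frac{X^{\mathrm T}(y-\rho X)}{1-\rho^2}-\frac{\rho\|y-\rho X\|^2}{(1-\rho^2)^2}.$$

At $y=\rho Y_t$ this equals $U/\rho$, because $1-\rho^2=t\rho^2$. Since $h$ is bounded, we may differentiate under the integral. Thus $m'(\rho)=\mathrm E(hU)/\rho$.

(b) For a multi-index $n$, let $H_n(w,s)=\prod_is^{n_i/2}\mathrm{He}_{n_i}(w_i/\sqrt s)$, where the $\mathrm{He}_j$ are the monic Hermite polynomials. The processes $H_n(W_s,s)$ are orthogonal martingales with second moments $n!\,s^{|n|}$. They satisfy $\partial_iH_n=n_iH_{n-e_i}$.

Conditionally on $(X,M)$, expand

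$$h(M,X+W_t)=\sum_na_nH_n(W_t,t),\qquad c_j=\sum_{|n|=j}n!\,\mathrm Ea_n^2 .$$

Then $\Sigma=\sum_{j\ge1}c_jt^j$. The map $h\mapsto N_s$ is bounded on $L^2$, so we may integrate by parts term by term. This gives

$$N_s=\sum_na_n\nabla H_n(W_s,s).$$

The terms with $|n|=j$ have total second moment

$$\sum_{|n|=j}\mathrm Ea_n^2\sum_{i:\,n_i>0}n_i^2\,(n-e_i)!\,s^{j-1}=jc_js^{j-1}.$$

Different degrees are orthogonal. The degrees $j=1$, $j=2$ and $j\ge3$ give $p$, $\mathbf QW_s$ and $Z_s$, respectively. ∎

## Appendix B. Proof of Lemma 7

Let $\rho^*$ be the cosine of the angle between $X$ and $Y=\rho Y_t$. Then

$$|\rho^*-X^{\mathrm T}Y/D|\le\big|1-\|X\|\|Y\|/D\big|\le\big|1-\|X\|^2/D\big|+\big|1-\|Y\|^2/D\big| .$$

Hence $\mathrm E(\rho^*-\rho)^2=O(1/D)=o(1/k)$, uniformly in $\rho$. In particular, $\Pr(|\rho^*-\rho|>\eta)=o(1/k)$ for each fixed $\eta>0$.

The seed is independent of $(X,Y)$, so the assumed error bound applies conditionally on this pair. By boundedness of the outputs and continuity of $\psi'^2V$,

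$$k\,\mathrm E\big(h-\psi(\rho^*)\big)^2\le\psi'(\rho)^2V(\rho)+o(1).$$

For $\rho$ in a compact subset of $(0,1)$, we also have $|\psi(\rho^*)-\psi(\rho)|=O(|\rho^*-\rho|)$. The triangle inequality in $L^2$ therefore lets us replace $\psi(\rho^*)$ by $\psi(\rho)$. It follows that, locally uniformly,

$$m_k\to\psi,\qquad k\Sigma_k\le\psi'^2V+o(1). \tag{8}$$

Write $F=F_V$. Regard $j_k=J_k(1/z-1)/k$ and $\gamma_k=m_k'(\rho)/\psi'(\rho)$ as functions of $z$. By (5), (6) and (8),

$$j_k\ge(1-o(1))F\gamma_k^2\ \text{ locally uniformly},\qquad \int_0^1j_k\,dz\le\frac{2b_k\ln2}k. \tag{9}$$

Let $K\subset(0,1)$ be a compact interval. By (9), the $\gamma_k$ are bounded in $L^2(K)$. By (8), the integral of $m_k'$ over each compact interval converges to that of $\psi'$. Together these facts imply that $\gamma_k\to1$ weakly in $L^2(K)$. Since $\gamma_k^2\ge2\gamma_k-1$,

$$\liminf_k\int_Kj_k\ge\int_KF .$$

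By Lemma 5, $j_k$ is nondecreasing in $z$. So $\liminf_kj_k(z)$ is at least the average of $F$ over any compact interval in $(0,z]$. Continuity of $F$ gives $\liminf_kj_k(z)\ge\bar F_V(z)$. The last assertion follows from Fatou's lemma and (9). ∎

## Appendix C. Proofs of Lemma 8 and Theorem 2

**Proof of Lemma 8** Put $\sigma^2=1-\rho^2$, $a=q^{\mathrm T}v_1$ and $s=\|v_1\|^2$. We can write $v_2=\rho v_1+\sigma g/\sqrt k$, where $g\sim N(0,\mathbf I_k)$ is independent of $(v_1,q)$.

Fix a small $\eta>0$. Outside an event of probability $o(1/k)$, we have $a\ge\sqrt\lambda-\eta$ and $|s-1|\le\eta$. Because of clipping, that event contributes $o(1/k)$ to the mean squared error. Condition on $(v_1,q)$ outside it, and define

$$\varepsilon_1=\frac{q^{\mathrm T}v_2}a-\rho=\frac{\sigma q^{\mathrm T}g}{a\sqrt k},$$

$$\varepsilon_2=\|v_2\|^2-1-\rho^2(s-1)=\frac{2\rho\sigma v_1^{\mathrm T}g}{\sqrt k}+\sigma^2\Big(\frac{\|g\|^2}k-1\Big).$$

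Both variables are centered and have $L^4$ norms $O(k^{-1/2})$. Their second moments are

$$k\mathrm E\varepsilon_1^2=\sigma^2/a^2,\qquad k\mathrm E\varepsilon_1\varepsilon_2=2\rho\sigma^2,\qquad k\mathrm E\varepsilon_2^2=2\sigma^2(1+\rho^2)+O(\eta).$$

Rounding $a$ and $s$ changes (7) by $O(1/k)$ in $L^2$. Let $w(x)=x/(1+x^2)$, which is bounded and Lipschitz. Before rounding and clipping,

$$\hat\rho-\rho=\varepsilon_1-w(\tilde\rho)\big(\varepsilon_2-(\tilde\rho^2-\rho^2)(s-1)\big)=\varepsilon_1-w(\rho)\varepsilon_2+O_{L^2}\big(k^{-1}+\eta k^{-1/2}\big).$$

The main term satisfies

$$k\,\mathrm E\big(\varepsilon_1-w(\rho)\varepsilon_2\big)^2=\sigma^2\Big(\frac1{a^2}-\frac{4\rho^2}{1+\rho^2}+\frac{2\rho^2}{1+\rho^2}\Big)+O(\eta)\le\sigma^2\Big(\frac1\lambda-z\Big)+O(\eta).$$

Clipping cannot increase the error. Letting $\eta\downarrow0$ proves the bound, and integrating $\lambda/(1-\lambda z)$ gives the area. ∎

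**Proof of Theorem 2** Quantize $v_1/\|v_1\|$ with the covering of Section 2.3. By chi-squared concentration, Lemma 8 applies with $\lambda=1-4^{-R}$. Its curve is $V_R$, and its area is $R\ln2$. Thus $B(V_R)\le R\ln2=A(V_R)$.

Lemma 7 with $\psi(\rho)=\rho$ gives $B(V)\ge A(V)$ for every curve. If $V\le V_R$ and $V\ne V_R$, continuity gives $A(V)>A(V_R)$. ∎

## Appendix D. Proof of Lemma 9

We build one independent component for each term of $G$, and combine them using a pilot estimate. Each component produces a statistic $T$. Uniformly over the angles at which the component is *valid*, this statistic satisfies

$$\mathrm ET=\mu(\theta)+O(1/k),\qquad k\,\mathrm{Var}\,T=\sigma^2(\theta)+o(1).$$

Its deviations from $\mu$ of any fixed size have exponentially small probability. Dots denote derivatives in $\theta$.

Each component searches for the first success in independent trials, whose success probability $\pi_k$ does not depend on $u_1$. We use $\lceil k/\pi_k\rceil$ trials. The search then fails with probability at most $e^{-k}$. In that case the encoder stores a special symbol, and $T=0$.

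**Norm components.** For a term with parameters $(\alpha,\lambda)$, put $d=\lceil\alpha k\rceil$. The trials are independent standard normal $D\times d$ matrices $\mathbf R_j$. Success means

$$\big|\,\|\mathbf R_j^{\mathrm T}u_1\|^2-(1-\lambda)d\,\big|\le1 .$$

The chi-squared density and Stirling's formula give

$$\ln(1/\pi_k)=\tfrac{\alpha k}2\big(-\lambda-\ln(1-\lambda)\big)+O(\ln k).$$

The encoder stores the first successful index $j$, and $T=\|\mathbf R_j^{\mathrm T}u_2\|^2/d$.

We have $\mathbf R_j^{\mathrm T}u_2=\rho\mathbf R_j^{\mathrm T}u_1+\sqrt{1-\rho^2}\,g$, where $g$ is standard normal and independent of $(j,\mathbf R_j^{\mathrm T}u_1)$. The component is therefore valid at all angles, with

$$\mu=1-\lambda\rho^2,\qquad \sigma^2=\frac2\alpha(1-\rho^2)(1+\rho^2-2\lambda\rho^2),\qquad \frac{\dot\mu^2}{\sigma^2}=\frac{\alpha\lambda^2z}{1-\lambda z}.$$

**Direction components.** Fix $\beta>0$ and a threshold $x\in[0,1)$, and put $a=\sqrt{\beta k}$. The trials are independent standard normal vectors $g_j\in\mathbb R^D$. Success means $g_j^{\mathrm T}u_1\in[a,a+1/a]$, so $\ln(1/\pi_k)=\beta k/2+O(\ln k)$.

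Divide the indices into consecutive blocks of size $\lceil e^{x^2a^2/2}\rceil$. The encoder stores only the block containing the first success $j$. This takes $\beta k(1-x^2)/2+O(\ln k)$ nats. The estimator finds the index $i$ in the block that maximizes $|g_i^{\mathrm T}u_2|$. It sets $T=g_i^{\mathrm T}u_2/a$, clipped to $[-2,2]$.

If $x=0$, then $i=j$ at every angle. Otherwise, suppose $|\rho|\ge x+\zeta$ for a fixed $\zeta>0$. Given $j$, each other $g_i$ is standard normal, conditioned at most on its own failure. That event has probability at least $1/2$.

A union bound now shows that all these other indices have $|g_i^{\mathrm T}u_2|<(x+\zeta/2)a$, except with exponentially small probability. With a similar exception, the index $j$ exceeds this level. In both cases, therefore, the component is valid, with

$$\mu=\rho,\qquad \sigma^2=(1-\rho^2)/\beta,\qquad \dot\mu^2/\sigma^2=\beta .$$

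**Combining the components.** Fix a small $\zeta>0$. Use the threshold $x=0$ for $\beta_0$, and $x=\rho_l-3\zeta$ for $\beta_l$. In addition, store $n_0=\lceil\sqrt\zeta\,k\rceil$ independent sign random projections. They give a pilot

$$\tilde\theta\sim\frac\pi{n_0}\,\mathrm{Binomial}(n_0,\theta/\pi).$$

The total size is at most $(C(G)+O(\sqrt\zeta)+o(1))k$ nats.

Call the component for $\beta_l$ *active* if $|\cos\tilde\theta|\ge\rho_l-\zeta$. The norm components and the component for $\beta_0$ are always active. If $\tilde\theta\notin[2\zeta,\pi-2\zeta]$, output $\hat\theta=\tilde\theta$. Otherwise output, clipped to $[0,\pi]$,

$$\hat\theta=\tilde\theta+\sum_{i\text{ active}}w_i\big(T_i-\mu_i(\tilde\theta)\big),\qquad w_i=\left.\frac{\dot\mu_i/\sigma_i^2}{\sum_{j\text{ active}}\dot\mu_j^2/\sigma_j^2}\right|_{\tilde\theta}. \tag{10}$$

The weights are bounded for fixed $\zeta$. Indeed, the denominator is at least $\beta_0$, and the $\sigma_i$ are bounded away from zero on this range.

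By Hoeffding's inequality, $|\tilde\theta-\theta|\le k^{-1/3}$ except with probability $o(1/k)$. Condition on such a pilot, with $k$ large. All active components are then valid, and all components that contribute to $G(\cos\theta)$ are active.

If (10) is used, Taylor expansion shows that the error before clipping is

$$\sum_{i\text{ active}}w_i\big(T_i-\mu_i(\theta)\big)+O(k^{-2/3}).$$

By independence, $k$ times its conditional second moment is at most $1/G(\cos\theta)+o(1)$.

If the pilot itself is output, then $\theta$ lies within $3\zeta$ of $0$ or $\pi$. This case contributes at most $k\theta(\pi-\theta)/n_0\le3\pi\sqrt\zeta$ in total. Hence, uniformly,

$$k\,\mathrm E(\hat\theta-\theta)^2\le1/G(\cos\theta)+3\pi\sqrt\zeta+o(1).$$

The deviation bounds also give $\Pr(|\hat\theta-\theta|>\delta)=o(1/k)$ for every fixed $\delta>0$. The assertion for $\varphi$ follows from the mean value theorem and the uniform continuity of $\varphi'$, once $\zeta$ is small enough. ∎

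## Appendix E. Proofs of Theorems 1 and 3

Write $F=F_V$ and $\bar F=\bar F_V$.

**Proof of Theorem 1** The lower bound is trivial for a sequence with $b_k/k\to\infty$. Otherwise, pass to a subsequence that realizes the lower limit and apply Lemma 7.

For the upper bound, we may assume $\int\bar F<\infty$. Then $\bar F$ is finite, continuous and nondecreasing. Choose a positive nondecreasing step function $G$ with

$$0\le G-\bar F\big(\min(z,1-\eta)\big)\le\eta .$$

It has the form in Lemma 9, without norm components. Since $\rho^2=z/(2-z)$,

$$C(G)=\frac12\int_0^1G\,d(\rho^2)\le\int_0^1\frac{\bar F(z)}{(2-z)^2}\,dz+\eta .$$

Lemma 9 with $\varphi=\cos$ gives $k\,\mathrm{MSE}\le V+\eta$ wherever $z\le1-\eta$. Let $\eta\downarrow0$ slowly with $k$. ∎

**Proof of Theorem 3, sufficiency** Let $F$ have the form (3), and set $F(0)=\beta$. Integrability excludes an atom of $\kappa$ at $1$.

Restrict $\kappa$ to $[-n,1-1/n]$. The resulting functions $F_n$ increase to $F$, and by Dini's theorem they do so uniformly on $[0,1-\eta]$. Choose $n$ so that $F-F_n\le\eta$ on that interval.

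The integrand of (3) is uniformly continuous on $[0,1]\times[-n,1-1/n]$. We can therefore replace the restricted measure by finitely many atoms at nonzero points, changing $F_n$ by at most $\eta$. Adding the constant $3\eta$ gives a function $G$ as in Lemma 9, without indicator terms, such that

$$G\ge F\big(\min(z,1-\eta)\big),\qquad C(G)=\frac12\int_0^1G\,dz\le A(V)+2\eta. \tag{11}$$

Apply Lemma 9 with $\varphi=\cos$, and let $\eta\downarrow0$ slowly. This gives $B(V)\le A(V)$, and Theorem 1 gives equality.

**Proof of Theorem 3, necessity** Suppose $B(V)=A(V)<\infty$. A diagonal selection gives a sequence that attains $V$ and has $(b_k\ln2)/k\to A(V)$. We use the notation of Appendix B, with $\psi(\rho)=\rho$.

*Step 1: equality at almost every similarity.* By Lemma 7 and dominated convergence, $\int(F-j_k)_+\to0$. By (9), $\limsup\int j_k\le\int F$. Hence $j_k\to F$ in $L^1(0,1)$.

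On each compact interval $K$, (9) then gives $\limsup\int_KF\gamma_k^2\le\int_KF$. Together with weak convergence, this yields $\int_KF(\gamma_k-1)^2\to0$. Pass to a subsequence along which $j_k\to F$ and $\gamma_k\to1$ almost everywhere.

Let $\mathcal G\subset(0,\infty)$ be the corresponding set of values $r=1/z-1$. It has full measure. Put $f(r)=F(1/(1+r))$.

*Step 2: the error is asymptotically quadratic.* From here on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ denote the $L^2$ inner product and norm of random vectors or matrices. For $r\in\mathcal G$, apply Lemma 6 with $t=2r$, and set

$$\phi^r_s=\frac{\sqrt k\,f(r)}\rho\,N_s\quad(0<s<2r),\qquad \nu_s=\frac{S_s}{\sqrt k},\qquad \tau_k=k\sum_{j\ge3}c_jt^j .$$

Lemma 6(a) and Step 1 give

$$\langle\phi^r_s,\nu_s\rangle\to f(r)\quad(0<s<2r),\qquad \|\nu_r\|_2^2\to f(r). \tag{12}$$

Inequalities (4) and (8), with $f(r)=(1-\rho^2)/V(\rho)$, give

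$$\|\phi^r_r\|_2^2\le f(r)-\frac{f(r)}{4V(\rho)}\,\tau_k+o(1).$$

Expanding the square, we obtain

$$\|\phi^r_r-\nu_r\|_2^2+\frac{f(r)}{4V(\rho)}\,\tau_k\to0. \tag{13}$$

For each fixed $s<t$, it follows that

$$k\,\mathrm E\|Z_s\|^2\le\tau_k\sup_j\big(js^{j-1}t^{-j}\big)\to0 .$$

Let $p^r$ and $\mathbf Q^r$ be the coefficients from Lemma 6(b), multiplied by $\sqrt kf(r)/\rho$. They are bounded in $L^2$ because $k\Sigma_k$ is bounded. We have shown that

$$\phi^r_s=p^r+\mathbf Q^rW_s+o_{L^2}(1)\qquad(0<s<2r). \tag{14}$$

*Step 3: a Gram matrix.* Fix $a>0$, and take $r,s\in\mathcal G\cap(a,2a)$. Then $r<2s$ and $s<2r$. Applying (14), (13) and (12), in that order,

$$\langle p^r,p^s\rangle+r\langle\mathbf Q^r,\mathbf Q^s\rangle=\langle\phi^r_r,\phi^s_r\rangle+o(1)=\langle\nu_r,\phi^s_r\rangle+o(1)\to f(s). \tag{15}$$

Exchange $r$ and $s$ and subtract. For $r\ne s$, this gives

$$\langle\mathbf Q^r,\mathbf Q^s\rangle\to L(r,s):=-\frac{f(r)-f(s)}{r-s}.$$

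Taking $s=r$ in (15) gives $\limsup\|\mathbf Q^r\|_2^2\le\Gamma$, where $\Gamma=\max_{[a,2a]}f(r)/r$.

Consequently $|L|\le\Gamma$ almost everywhere. Also, for distinct $r_1,\dots,r_n\in\mathcal G\cap(a,2a)$ and real numbers $x_i$,

$$\sum_{i\ne j}x_ix_jL(r_i,r_j)+\Gamma\sum_ix_i^2\ge0 .$$

Choose the $r_i$ independently and uniformly from $(a,2a)$, and put $x_i=g(r_i)$ for a bounded measurable $g$. Take expectations, divide by $n^2$, and let $n\to\infty$. We obtain

$$\int_a^{2a}\!\!\int_a^{2a}g(r)g(s)L(r,s)\,dr\,ds\ge0. \tag{16}$$

*Step 4: Loewner's criterion.* Let $f_\varepsilon$ be the convolution of $f$ with a smooth probability density supported in $(-\varepsilon,\varepsilon)$. On $(a+\varepsilon,2a-\varepsilon)$, the divided-difference kernel of $-f_\varepsilon$ is an average of the translates $L(r-u,s-u)$. It therefore satisfies (16) on that interval. Being continuous, it is positive semidefinite, so $-f_\varepsilon$ is operator monotone there.

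Pointwise limits preserve operator monotonicity. Thus $-f$ is operator monotone on $(a,2a)$ for every $a>0$. By Loewner's theorem it has an analytic continuation from each of these intervals, and continuations from overlapping intervals coincide.

Hence $f$ is analytic on $\mathbb C\setminus(-\infty,0]$. Its imaginary part is nonpositive on the upper half-plane and, by reflection, nonnegative on the lower half-plane. The map $z\mapsto1/z-1$ sends the upper half-plane to the lower one. So $F(z)=f(1/z-1)$ is operator monotone on $(0,1)$. ∎

## Appendix F. Proof of Theorem 4

Let $V(\rho)=2(1-\rho)$. Then

$$F_V(z)=\frac{1+\rho}2=\frac12\Big(1+\sqrt{\frac z{2-z}}\Big).$$

This function is operator monotone, since both $z/(2-z)$ and the square root are. Integration by parts gives

$$\int_0^1\rho\,dz=1-\int_0^1\frac{2\rho^2}{1+\rho^2}\,d\rho=\frac\pi2-1,\qquad\text{so}\qquad A(V)=\frac\pi8 .$$

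**Lower bound.** Suppose that $\mathcal E(b,D)<c/b$ along a sequence with $b\to\infty$ and $D/b\to\infty$. Restrict the corresponding sketches to unit vectors, and clip their outputs to $[0,2]$.

Apply Lemma 7 with $k=b$, the function $\psi(\rho)=\sqrt{2-2\rho}$, and the curve $cV$. Its hypothesis holds because $\psi'^2V=1$. We obtain $\ln2\ge\pi/(8c)$, that is, $c\ge\pi/(8\ln2)$.

**Upper bound.** Apply Lemma 9 with the function $G$ from (11) and $\varphi(\theta)=2\sin(\theta/2)$. For every $\theta\in[0,\pi]$,

$$\varphi'(\theta)^2=\frac{1+\cos\theta}2\le F_V(z)\le(1+O(\eta))\,G(\cos\theta).$$

Thus $(\pi/8+3\eta)k$ nats give mean squared error at most $(1+O(\eta))/k$ for the distance between any two unit vectors.

For points of the ball with norms $r_1,r_2\le1$, apply this sketch to their directions. A zero vector may be given any direction. The distance is

$$\ell(\theta)=\big(r_1^2+r_2^2-2r_1r_2\cos\theta\big)^{1/2}.$$

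If $r_1r_2=0$, this does not depend on $\theta$. Otherwise $\ell^2\ge2r_1r_2(1-\cos\theta)$, and hence, for $0<\theta<\pi$,

$$\ell'(\theta)^2=\frac{r_1^2r_2^2\sin^2\theta}{\ell(\theta)^2}\le\frac{1+\cos\theta}2=\varphi'(\theta)^2 .$$

Since $\varphi$ is increasing, $|\ell(\hat\theta)-\ell(\theta)|\le|\varphi(\hat\theta)-\varphi(\theta)|$.

Finally, store the margin $r_1$ to accuracy $1/k$. This takes $O(\log k)$ bits and changes $\ell(\hat\theta)$ by at most $1/k$. Given $b$, choose the largest $k$ that fits. Letting $b\to\infty$ and then $\eta\downarrow0$ completes the proof. ∎
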